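# Evaluating Robustness to Shifts of Any Size via Geodesic Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the loss of a fixed model, under parametric changes in causal mechanisms, can be predicted from low-order statistics of the training distribution. Thams, Oberst and Sontag (2022) gave a second-order approximation and bounded its error for a constant shift in one mechanism. We give an explicit approximation of every order $k$, for any causal graph, any number $m$ of shifted mechanisms, and any shift functions. For a loss in $[0,1]$ and a shift of Fisher–Rao radius $\lambda$, its error is at most $\frac12e^{-\lambda^2/4}\big(e\lambda^2/(2k+2)\big)^{(k+1)/2}$ whenever $k+1>\lambda^2/2$. Among rules that examine $k$ mechanisms at a time, this is optimal within a factor of ten for $k+1\ge\lambda^2$, and the threshold $\lambda^2/2$ is asymptotically sharp. For known, smooth mechanisms, we also find a globally near-worst shift in polynomial time from $m^{k/2+o(1)}$ samples. Lower bounds for low-degree statistics and for statistical queries match the exponents of our algorithm.

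## 1 Introduction

Before a model is deployed, one would like to know which plausible changes in the data would hurt it most. Thams et al. (2022) describe such changes by perturbing the mechanisms of $m$ variables with a parameter $\delta=(\delta_1,\dots,\delta_m)$. Given a loss $\ell$ and samples from the unshifted distribution, the goal is to compute

$$
\sup_{\delta\in\Delta}F(\delta),\qquad F(\delta):=\mathbb E_\delta[\ell].\tag{1}
$$

Their Theorem 1 writes the gradient and Hessian of $F$ at zero as covariances, and their Theorem 2 bounds the error of the resulting quadratic. That bound covers one shifted variable with a constant shift function, and it involves covariances under the shifted distributions. We adapt their laboratory example to show what remains open.

**Example 1 (Changes in many testing policies).** A hospital decides in turn whether to order each of $m$ tests. Each decision may depend arbitrarily on the patient's condition and on earlier results. A second hospital adds $\delta_i$ to the log-odds of ordering test $i$. We want the error rate of a fixed diagnostic model at the second hospital.

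The first difficulty is approximation. The existing bound does not cover this example when $m>1$, and higher Taylor terms are no general remedy. If one test is ordered with probability $1/2$ and $\ell$ indicates that it was ordered, then $F$ is the sigmoid, whose Taylor series diverges for $|\delta|>\pi$. We instead expand along Fisher–Rao geodesics, where the loss is an entire function with growth controlled independently of $m$.

The second difficulty is optimization. Beyond order two, the surrogate is no longer a trust region problem. We show that it nearly depends on only a bounded number of directions, which can be learned from data.

We make three contributions.

1. We give an approximation of every order, with an explicit error bound that depends only on the order and the radius of the shift (Theorem 1).
2. We show that this bound is optimal up to a constant, and that the order required for a large shift is $(1+o(1))\lambda^2/2$ (Theorem 2).
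3. We solve (1) globally, to any fixed accuracy, in time polynomial in $m$ (Theorem 3). We prove matching lower bounds in two standard restricted models of computation (Theorem 4).

### 1.1 Related Work

**Evaluating worst-case loss:** Subbaswamy et al. (2021) and Duchi and Namkoong (2021) use nonparametric sets of shifts, and Lam (2016) expands the worst case over small divergence balls. We keep the parametric sets of Thams et al. (2022), which is the closest earlier work.

**Expansions of importance weights:** In off-policy evaluation, Tang et al. (2020) expand a product of weights $\prod_iw_i$ in the variables $w_i-1$; see also Farias et al. (2023). The bound of Tang et al. requires the effective horizon times the per-step total variation to be below a constant. Our bound depends on a sum of *squared* distances and converges at every radius. For Gaussian mean shifts, the classical Hermite expansion is also dimension-free, but its $L^2$ remainder becomes small only at order about $e\lambda^2$, compared with $\lambda^2/2$ here.

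**Extrapolating analytic functions:** The square-root geometry of distributions goes back to Bhattacharyya and Rao. Our last approximation step uses a classical Poisson-kernel identity (Babenko, 1958). The resulting weights resemble those of the smoothed Good–Toulmin estimator (Orlitsky et al., 2016).

**Tensor methods and computational lower bounds:** Polynomials with small Frobenius norm can be optimized by passing to a low-dimensional subspace (de la Vega et al., 2005; Bakshi et al., 2024). Damian et al. (2025) learn Gaussian multi-index models from about $d^{k/2}$ samples using cross-products of unfolded tensors. We borrow both ideas, and apply them to dependent variables with no low-dimensional model assumed. Our hard instances use moment matching, as in Diakonikolas et al. (2021).

## 2 Measuring the size of a parametric shift

**Notation:** $\mathbb P$ and $\mathbb E$ refer to the training distribution of the observed variables. The loss $\ell$ is a function of these variables, and $\bar\ell=\ell-\frac12$. Unless stated otherwise, $\ell\in[0,1]$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for $L^p$ norms.

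**Assumption 1 (Shifted mechanisms).** $\mathbb P$ factorizes along a directed acyclic graph. The shifted variables $W_1,\dots,W_m$ are listed in topological order and have parents $Z_1,\dots,Z_m$. Each $\mathbb P(W_i\mid Z_i)$ is an exponential family with sufficient statistic $T_i$, log-partition function $h_i$ and natural parameter $\eta_i(Z_i)$. Under $\mathbb P_\delta$ this parameter becomes $\eta_i(Z_i)+s_i(Z_i;\delta_i)$, where $s_i(\cdot\,;0)=0$. All other factors are unchanged.

This is the model of Thams et al. Let $w_i=w_i(\delta_i)=\mathbb P_{\delta_i}(W_i\mid Z_i)/\mathbb P(W_i\mid Z_i)$ and $w_\delta=\prod_iw_i$, so that $F(\delta)=\mathbb E[\ell w_\delta]$. Let $\mathcal F_i$ be generated by all variables preceding $W_i$. Conditioning a function of $(W_i,Z_i)$ on $\mathcal F_i$ is the same as conditioning it on $Z_i$.

**Definition 1 (Radius of a shift).** The Fisher–Rao distance moved by mechanism $i$ is $r_i=2\arccos\mathbb E[\sqrt{w_i}\mid Z_i]$. A shift has *radius at most $\lambda$* if $\sum_ir_i^2\le\lambda^2$ almost surely. Throughout, $\mu:=\lambda^2/2$.

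The distance has the closed form

$$
\cos(r_i/2)=\exp\{h_i(\eta_i+s_i/2)-h_i(\eta_i)/2-h_i(\eta_i+s_i)/2\}.
$$

If the conditional Fisher information for $\delta_i$ is at most the identity along the segment from $0$ to $\delta_i$, then $r_i\le\|\delta_i\|$. Indeed, the square-root density then moves on the unit sphere of $L^2$ with speed at most $\|\delta_i\|/2$, and $r_i/2$ is the spherical distance between its endpoints.

**Example 1 (Continued).** The Fisher information for a log-odds is at most $1/4$, so the radius is at most $\|\delta\|/2$. Changing 100 policies by $0.2$ each gives $\lambda=1$, although their total variation distances can sum to about $5$.

## 3 Approximating and maximizing the shifted loss

All proofs are in Appendix B.

### 3.1 Expanding the loss along geodesics

We join each mechanism to its shifted version along a great circle of square-root densities:

$$
w_i[t]=\Big(\cos\frac{tr_i}2+\frac{y_i}{r_i}\sin\frac{tr_i}2\Big)^2,\qquad y_i=r_i\,\frac{\sqrt{w_i}-\cos(r_i/2)}{\sin(r_i/2)}.
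$$

When $r_i=0$, set $y_i=0$ and $w_i[t]=1$. Then $w_i[0]=1$ and $w_i[1]=w_i$. Also $\mathbb E[y_i\mid Z_i]=0$ and $\mathbb E[y_i^2\mid Z_i]=r_i^2$. Expanding gives $w_i[t]=\sum_{a\ge0}\xi_{i,a}t^a$, with $\xi_{i,0}=1$ and

$$
\xi_{i,2l+1}=\frac{(-r_i^2)^l\,y_i}{(2l+1)!},\qquad \xi_{i,2l+2}=\frac{(-r_i^2)^l\,(y_i^2-r_i^2)}{2\,(2l+2)!}\qquad(l\ge0).\tag{2}
$$

For $a\ge1$, each $\xi_{i,a}$ has conditional mean zero.

**Definition 2 (Geodesic approximation).** For an integer $k\ge 0$ with $K:=k+1>\mu$, let

$$
A_k(\delta)=\frac12+\sum_{j=0}^kc_jf_j(\delta),\qquad f_j(\delta)=\mathbb E\Big[\bar\ell\sum_{a_1+\dots+a_m=j}\ \prod_{i=1}^m\xi_{i,a_i}\Big],
$$

where

$$
c_j=\sum_{l=0}^{\lfloor (k-j)/2\rfloor}e^{-\mu/2}\frac{(\mu/2)^l}{l!}\Big(1-(\mu/K)^{K-j-2l}\Big)\in[0,1].
$$

Like the shift gradient and Hessian, the terms with $j\ge1$ are covariances in the training distribution. For instance,

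$$
f_1=\operatorname{cov}\Big(\ell,\sum_iy_i\Big),\qquad f_2=\operatorname{cov}\Big(\ell,\ \tfrac14\sum_i(y_i^2-r_i^2)+\sum_{i<i'}y_iy_{i'}\Big).
$$

**Theorem 1 (Error at every order and radius).** *Under Assumption 1, let $\ell\in[0,1]$, let $\delta$ have radius at most $\lambda$, and let $k+1>\lambda^2/2$. Then*

$$
|F(\delta)-A_k(\delta)|\le\tfrac12\mathcal E_k(\lambda),\qquad \mathcal E_k(\lambda):=e^{-\lambda^2/4}\Big(\frac{e\lambda^2}{2(k+1)}\Big)^{(k+1)/2}.
$$

The theorem needs no smoothness or moment condition, and its proof uses only that the density ratios exist. For $k=2$ the error is at most $0.153\lambda^3$. Since $K\log(K/\mu)-K+\mu\ge(K-\mu)^2/(2K)$, we have $\mathcal E_k(\lambda)\le\varepsilon$ as soon as

$$
k+1\ge\lambda^2/2+\lambda\sqrt{2\log(1/\varepsilon)}+4\log(1/\varepsilon).\tag{3}
$$

**Example 1 (Continued).** For $\|\delta\|\le2$, the bounds at orders $2$, $4$ and $6$ are about $0.12$, $0.015$ and $0.0013$, however many tests there are. The same numbers apply to the robustness set in the main CelebA experiment of Thams et al.

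Appendix A treats unbounded losses, and bounds the error of the original quadratic for any number of mechanisms.

### 3.2 The limits of low-order approximation

**Definition 3 (Local rules).** A rule for predicting $F(\delta)$ is *$k$-local* if it uses only $\delta$, the shifted and unshifted mechanisms, and the training laws of $(\ell,(W_i,Z_i)_{i\in I})$ for $|I|\le k$.

Both $A_k$ and the Taylor polynomial of degree $k$ are $k$-local. In particular, the estimate of Thams et al. is $2$-local. For $G\sim\mathcal N(0,1)$, define

$$
\beta_k(\lambda)=\sup\big\{\mathbb E g(G+\lambda):\ g\text{ continuous},\ |g|\le1,\ \mathbb E[G^jg(G)]=0\text{ for }0\le j\le k\big\}.
$$

**Theorem 2 (Optimality).**

*(a) Let $\beta<\beta_k(\lambda)$. For all large $m$, every $k$-local rule has error at least $\beta/2$ on some problem with $m$ independent binary mechanisms, a 0–1 loss, and a shift of radius at most $\lambda$.*

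*(b) If $k+1>\mu$, then $\beta_k(\lambda)>\frac15\big(1-\frac{\mu}{k+2}\big)\mathcal E_k(\lambda)$.*

*(c) Fix $\kappa\in(0,1)$. If $\lambda\to\infty$ and $k\le(1-\kappa)\mu$, then $\beta_k(\lambda)\to1$.*

For $k+1\ge\lambda^2$, the best worst-case error of a $k$-local rule therefore lies between $\mathcal E_k/20$ and $\mathcal E_k/2$. For large $\lambda$ there is a sharp transition. At order $(1+\kappa)\lambda^2/2$ the error tends to zero. At order $(1-\kappa)\lambda^2/2$, no rule does asymptotically better in the worst case than always answering $1/2$.

### 3.3 Finding a worst-case shift globally

For optimization we need known mechanisms that vary smoothly. Let $S_i=\nabla_{\delta_i}\log w_i|_{\delta_i=0}$ be the score.

**Assumption 2 (Regular mechanisms).** Each $\delta_i$ lies in $\mathbb R^b$, the set $\Delta$ is the Euclidean ball of radius $\lambda$, and $r_i\le\|\delta_i\|$. The functions $w_i$, $r_i$ and $S_i$ can be evaluated at unit cost. For every $p<\infty$ there is $B_p$ such that, for all $i$ and all $\|x\|,\|x'\|\le\lambda$,

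$$
\big\|\sqrt{w_i(x)}-\sqrt{w_i(x')}\big\|_p\le B_p\|x-x'\|,\qquad \big\|\sqrt{w_i(x)}-1-\tfrac12x^\top S_i\big\|_p\le B_p\|x\|^2.
$$

These norms are conditional on $Z_i$, and the bounds are uniform in its value. The mechanisms are *bounded* if the same holds for $p=\infty$.

Suppose the shift functions have uniformly bounded first and second derivatives. After rescaling $\delta$, the inequalities then hold for uniformly bounded sufficient statistics (with $p=\infty$), and for Gaussian mean shifts with bounded variance. This follows by differentiating $\sqrt{w_i}$ twice.

A *statistical query* of tolerance $\tau$ returns the training expectation of a chosen $[-1,1]$-valued function, up to an adversarial error $\tau$ (Kearns, 1998).

**Theorem 3 (Global evaluation).** *Suppose Assumptions 1 and 2 hold. Fix $k\ge2$ with $k+1>\lambda^2/2$, and fix $\varepsilon,\kappa>0$. There is an algorithm that uses $O(m^{k/2+\kappa})$ training samples and $O(m^{3k/2+\kappa})$ arithmetic operations and, with probability at least $0.9$, returns $\hat\delta\in\Delta$ and $\hat F$ such that*

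$$
F(\hat\delta)\ge\sup_{\delta\in\Delta}F(\delta)-\mathcal E_k(\lambda)-\varepsilon,\qquad|\hat F-F(\hat\delta)|\le\varepsilon.
$$

*For bounded mechanisms, the same guarantee follows from $O(m^k)$ statistical queries of tolerance $\Omega(m^{-k/2})$. The constants depend only on $k,\lambda,b,\varepsilon,\kappa$ and $(B_p)$.*

The algorithm estimates covariance tensors up to order $k$ and extracts from them a subspace of bounded dimension. It then searches that subspace by importance sampling. At $k=2$, a nearly linear sample size suffices.

### 3.4 The cost of greater accuracy

We consider statistical queries and low-degree statistics (Hopkins, 2018; Brennan et al., 2021). A statistic of $n$ observations has *degree at most $D$* if it is a sum of terms that each involve at most $D$ observations. This includes all polynomials of degree $D$.

**Theorem 4 (Lower bounds).** *Fix $k$, $\lambda$, $\beta<\beta_k(\lambda)$ and $\kappa\in(0,\frac12)$, and let $D=\lfloor m^{\kappa/(k+1)}\rfloor$. For large $m$ there are training distributions $Q_0$ and $(Q_v)_{v\in\{\pm1\}^m}$ that share the same bounded mechanisms and satisfy Assumptions 1 and 2 with $b=1$. The worst-case loss is $1/2$ under $Q_0$ and at least $(1+\beta)/2$ under each $Q_v$. For uniformly random $v$, the following hold.*

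*(a) If $n\le m^{(k+1)/2-\kappa}$, every statistic $\phi$ of degree at most $D$ satisfies*

$$
|\mathbb E_v\mathbb E_{Q_v^n}\phi-\mathbb E_{Q_0^n}\phi|\le o(1)\,\operatorname{sd}_{Q_0^n}(\phi).
$$

*(b) No algorithm making at most $e^{D/2}$ statistical queries of tolerance $m^{-(k+1)/2+\kappa}$ distinguishes $Q_v$ from $Q_0$ with advantage above $e^{-D/2}$.*

Take $k\ge2$, $k+1\ge\lambda^2$ and $k/2<x<(k+1)/2$. With $m^x$ samples, or with tolerance $m^{-x}$, Theorem 3 achieves accuracy arbitrarily close to $\mathcal E_k(\lambda)$. In the corresponding restricted model, a gap of $\mathcal E_k(\lambda)/20$ cannot be detected.

For a fixed accuracy below $1/4$, (3) and Theorem 2(c) show that both bounds give the exponent $(1+o(1))\lambda^2/4$, where $m\to\infty$ first and then $\lambda\to\infty$. This obstacle is computational, since $O(m)$ samples suffice for exhaustive search (Remark 1).

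## 4 Conclusion

For bounded losses, the accuracy of low-order evaluation is governed by the Fisher–Rao radius of the shift, uniformly over graphs, exponential families and numbers of mechanisms. The same quantity $\mathcal E_k(\lambda)$ describes both the approximation error and the cost of finding a worst-case shift.

The results have limitations. We treat the shifted mechanisms as known and do not analyze the effect of estimating them. Theorem 3 requires boundedly many parameters per mechanism. Its constant is large because of the final grid search, and we report no experiments. Theorem 4 concerns two restricted models and does not rule out all polynomial-time algorithms.

# Appendix

Appendix A gives weaker bounds that allow unbounded losses. Appendix B proves all results.

## A Unbounded losses and the quadratic approximation

Write $u_i=w_i-1$ and $u_I=\prod_{i\in I}u_i$. Part (a) below uses the expansion in $w_i-1$ from the off-policy literature.

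**Proposition 1.** *Suppose Assumption 1 holds and $\ell$ has finite variance.*

*(a) If $\mathbb E[u_i^2\mid Z_i]\le\chi_i^2$ for constants with $\sum_i\chi_i^2=\chi^2$, then*

$$
\Big|F(\delta)-\sum_{|I|\le k}\mathbb E[\ell u_I]\Big|\le\operatorname{sd}(\ell)\Big(\sum_{j>k}\frac{\chi^{2j}}{j!}\Big)^{1/2}.
$$

*(b) Let $l_i$ and $q_i$ be the linear and quadratic Taylor terms of $u_i$ in $\delta_i$. Suppose that, for $\|\delta_i\|\le1$, the conditional $L^2$ norms of $u_i$, $u_i-l_i$ and $u_i-l_i-q_i$ are at most $B\|\delta_i\|$, $B\|\delta_i\|^2$ and $B\|\delta_i\|^3$. Then, for $\|\delta\|\le1$, the second-order Taylor polynomial of $F$ has error at most $C_B\operatorname{sd}(\ell)\|\delta\|^3$, where $C_B$ depends only on $B$.*

## B Proofs

### B.1 Proof of Theorem 1

**Growth in the complex plane.** Let $e_i=y_i/r_i$, with $e_i=0$ when $r_i=0$. Define

$$
f(t)=\mathbb E\Big[\bar\ell\prod_iw_i[t]\Big],\qquad t\in\mathbb C.
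$$

On any disc, $|w_i[t]|\le C(1+e_i^2)$, and iterated conditioning gives $\mathbb E\prod_i(1+e_i^2)\le2^m$. Hence $f$ is entire, its Taylor coefficients are the $f_j(\delta)$, and $f(1)=F(\delta)-\frac12$.

When $r_i>0$, the variable $e_i$ is real with conditional mean zero and variance one. Therefore

$$
\mathbb E\big[\,|w_i[t]|\ \big|\ \mathcal F_i\big]=\Big|\cos\frac{tr_i}2\Big|^2+\Big|\sin\frac{tr_i}2\Big|^2=\cosh(r_i\operatorname{Im}t).
$$

This also holds when $r_i=0$. By iterated conditioning, $\prod_i\big(|w_i[t]|/\cosh(r_i\operatorname{Im}t)\big)$ has mean one. Since $\cosh x\le e^{x^2/2}$ and $\sum_ir_i^2\le2\mu$ almost surely,

$$
|f(t)|\le\tfrac12e^{\mu(\operatorname{Im}t)^2}.
$$

**Extrapolation to $t=1$.** Put $g(t)=e^{\mu(t^2-1)/2}f(t)=\sum_ng_nt^n$. Then $g(1)=f(1)$ and $|g(t)|\le\frac12e^{\mu(|t|^2-1)/2}$.

Let $R=\sqrt{K/\mu}>1$. The Poisson kernel $p(\theta)=\sum_{j\in\mathbb Z}R^{-|j|}e^{\mathrm ij\theta}$ is nonnegative with average one. Termwise integration gives

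$$
\frac{R^{-K}}{2\pi}\int_0^{2\pi}g(Re^{\mathrm i\theta})e^{-\mathrm iK\theta}p(\theta)\,d\theta=\sum_ng_nR^{\,n-K-|n-K|}=g(1)-\sum_{n\le k}g_n\big(1-R^{-2(K-n)}\big).
$$

The left side has modulus at most $\frac12(\mu/K)^{K/2}e^{(K-\mu)/2}=\frac12\mathcal E_k(\lambda)$. Finally,

$$
g_n=\sum_{j+2l=n}f_j\,e^{-\mu/2}\frac{(\mu/2)^l}{l!},
$$

so the subtracted sum equals $\sum_{j\le k}c_jf_j$. ∎

### B.2 Proof of Theorem 2

Let $W_1,\dots,W_m$ be independent uniform signs, with $\mathbb P_\delta(W_i=w)\propto e^{\delta_iw}$. The Fisher information is at most one, so $\delta^*=(\lambda/\sqrt m)(1,\dots,1)$ has radius at most $\lambda$. For a function $u$ on $\{\pm1\}^m$, write $\hat u(I)=\mathbb E[u(W)\prod_{i\in I}W_i]$.

**Lemma 1.** *Let $\beta<\beta_k(\lambda)$. There is $\rho\in(0,1)$ such that, for all large $m$, some permutation-invariant $g_m:\{\pm1\}^m\to[-1,1]$ satisfies*

$$
\hat g_m(I)=0\ \ (|I|\le k),\qquad\sum_{|I|>J}\hat g_m(I)^2\le\rho^{2J}\ \ (J\ge0),\qquad\mathbb E_{\delta^*}g_m(W)\ge\beta.
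$$

*Proof.* Choose $g$ admissible for $\beta_k(\lambda)$ and $\rho<1$ with $\mathbb Eg(G+\rho\lambda)>\beta$. Let $\bar W=m^{-1/2}\sum_iW_i$ and $\varphi_j(x)=x^je^{-x^2}$.

We use the central limit theorem and the bounded moments of $\bar W$. The matrix $(\mathbb E[\bar W^l\varphi_j(\bar W)])_{0\le l,j\le k}$ converges to a positive definite matrix, while $\mathbb E[\bar W^lg(\bar W)]\to0$ for $l\le k$. Subtracting a combination of the $\varphi_j$ with coefficients tending to zero therefore makes $g(\bar W)$ exactly orthogonal to $1,\bar W,\dots,\bar W^k$. After dividing by $1+o(1)$, we obtain such functions $\tilde g_m$ with $|\tilde g_m|\le1$ and $\tilde g_m\to g$ uniformly.

The $j$th elementary symmetric polynomial of the signs is a polynomial of degree $j$ in $\bar W$. By symmetry, all Fourier coefficients of $\tilde g_m(\bar W)$ at levels up to $k$ vanish.

Let $W'$ be obtained from $W$ by flipping each sign independently with probability $(1-\rho)/2$, and set $g_m(W)=\mathbb E[\tilde g_m(\bar W')\mid W]$. This multiplies the coefficients at level $j$ by $\rho^j$, which gives the first two claims. Under $\mathbb P_{\delta^*}$, the $W_i'$ are independent with mean $\rho\tanh(\lambda/\sqrt m)$. Thus $\bar W'$ converges in law to $G+\rho\lambda$, which gives the third. ∎

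**Part (a).** Consider the two problems with $\mathbb P(\ell=1\mid W)=(1\pm g_m(W))/2$. They arise from a binary label and a constant predictor. In both, $\ell$ is a fair bit independent of any $k$ of the signs, so a $k$-local rule gives the same answer. The two values of $F(\delta^*)$ differ by at least $\beta$.

**Hermite functions.** Let $\psi_j$ be the orthonormal Hermite functions on $\mathbb R$, so that $\psi_j$ is $e^{-x^2/2}$ times a polynomial of degree $j$. The moment conditions defining $\beta_k$ say that $\int g\psi_j=0$ for $j\le k$.

Write $\pi_\nu(j)=e^{-\nu}\nu^j/j!$. We use the standard facts $|\psi_j|\le1$ and

$$
\psi_j''=(x^2-2j-1)\psi_j,\qquad\psi_j'=\sqrt{j/2}\,\psi_{j-1}-\sqrt{(j+1)/2}\,\psi_{j+1},
$$

$$
\mathbb E\psi_j(G+t)=2^{-1/2}\pi^{-1/4}\sqrt{\pi_{t^2/2}(j)}\qquad(t\ge0).\tag{4}
$$

Identity (4) follows from the generating function of the Hermite polynomials.

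**Part (b).** Let $N=k+2$. The function $\psi_N'$ is orthogonal to $\psi_0,\dots,\psi_k$, and (4) gives

$$
\mathbb E\psi_N'(G+\lambda)=\tfrac12\pi^{-1/4}\sqrt{N\pi_\mu(K)}\,(1-\mu/N).
$$

We bound $\psi_N'$ by Sonin's classical argument. The function $Q=(\psi_N')^2+(2N+1-x^2)\psi_N^2$ has derivative $-2x\psi_N^2$, so $Q\le Q(0)$. At a maximum of $|\psi_N'|$ we have $\psi_N''=0$, and hence $(\psi_N')^2=Q$ there.

Let $j=\lfloor N/2\rfloor$. Then $Q(0)=\pi^{-1/2}4^{-j}\binom{2j}j\,N'$, where $N'=2N+1$ for even $N$ and $N'=2N$ for odd $N$. The inequality $4^{-j}\binom{2j}j\le(3j+1)^{-1/2}$ gives $Q(0)\le2\sqrt{N/\pi}$ in both cases.

Thus $g=\psi_N'/(\sqrt2\,\pi^{-1/4}N^{1/4})$ is admissible. Since $K!\le eK^{K+1/2}e^{-K}$, we have $\pi_\mu(K)\ge\mathcal E_k^2/(e\sqrt K)$. It follows that

$$
\beta_k(\lambda)\ge\frac{N^{1/4}\sqrt{\pi_\mu(K)}}{2\sqrt2}\Big(1-\frac\mu N\Big)\ge\frac{\mathcal E_k}{2\sqrt{2e}}\Big(1-\frac\mu N\Big),
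$$

and $2\sqrt{2e}<5$.

**Part (c).** Let $t_0=(1-\kappa/4)\lambda$ and $g_0(x)=\Phi(x-t_0)$, where $\Phi$ is the normal distribution function. By Fubini's theorem,

$$
a_j:=\int g_0\psi_j=\int_{t_0}^\infty\mathbb E\psi_j(G+t)\,dt.
$$

For $t\ge t_0$ and $j\le k$, we have $j\le\frac{1-\kappa}{1-\kappa/2}\cdot\frac{t^2}2$. The Poisson lower-tail bound gives $\pi_{t^2/2}(j)\le e^{-ct^2}$, with $c=c(\kappa)>0$. By (4), $\sigma:=\sum_{j\le k}|a_j|\to0$.

The function $g=(g_0-\sum_{j\le k}a_j\psi_j)/(1+\sigma)$ is admissible, and

$$
\mathbb Eg(G+\lambda)\ge\frac{\Phi\big((\lambda-t_0)/\sqrt2\big)-\sigma}{1+\sigma}\to1.\qquad∎
$$

### B.3 Proof of Theorem 3

The following lemma replaces orthogonality, which can fail when the mechanisms are dependent.

**Lemma 2.** *Let $p\ge2$. Let $X_i\in\mathbb R^q$ be a function of $(W_i,Z_i)$ with $\mathbb E[X_i\mid\mathcal F_i]=0$ and $\mathbb E[\|X_i\|^p\mid\mathcal F_i]\le B^p$. Place $X_i$ in the $i$th block of $\mathbb R^{mq}$, and set*

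$$
H_j=\sum_{i_1<\dots<i_j}X_{i_1}\otimes\dots\otimes X_{i_j}.
$$

*Then $\|\langle A,H_j\rangle\|_p\le(C_pB)^j\|A\|_F$ for every fixed tensor $A$.*

*Proof.* We use induction on $j$, starting from $H_0=1$. Write $\langle A,H_j\rangle=\sum_i\langle X_i,Y_i\rangle$. Here $Y_{i,c}$ pairs $H_{j-1}$ with the slice of $A$ whose last index is $(i,c)$, restricted to blocks before $i$. Each $Y_i$ is $\mathcal F_i$-measurable, so the summands are martingale differences. The Burkholder and Minkowski inequalities give

$$
\|\langle A,H_j\rangle\|_p^2\le C_p^2\sum_i\|\langle X_i,Y_i\rangle\|_p^2\le C_p^2B^2\sum_{i,c}\|Y_{i,c}\|_p^2.
$$

Apply the induction hypothesis to each slice. ∎

Suppose scalar functions $u_i^{(l)}$ of $(W_i,Z_i)$ have conditional mean zero and conditional $L^2$ norm at most a constant $\sigma_i^{(l)}$. Applying the lemma to $X_i=(u_i^{(l)}/\sigma_i^{(l)})_{l\le j}$ gives

$$
\Big\|\sum_{i_1<\dots<i_j}\prod_{l=1}^ju_{i_l}^{(l)}\Big\|_2\le C_j\prod_{l=1}^j\Big(\sum_i(\sigma_i^{(l)})^2\Big)^{1/2}.\tag{5}
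$$

Assume $m\ge2$. We will choose $\tau\in(0,1)$ small, then $\zeta>0$ small, then the sample size. Constants $C$ do not depend on $m$, the sample size, $\tau$ or $\zeta$. Constants $C_\tau$ may also depend on $\tau$.

**Step 1: Consequences of regularity.** Work conditionally on $Z_i$, and put $v=\sqrt{w_i}-1$ and $\alpha=r_i/2\in[0,\pi/2]$. Then

$$
\|v\|_2=2\sin(\alpha/2),\qquad\mathbb Ev=-\tfrac12\|v\|_2^2,\qquad y_i=\frac{2\alpha}{\sin\alpha}(v-\mathbb Ev).
$$

By Assumption 2, $r_i$ and $y_i$ are Lipschitz in $\delta_i$ in every $L^p$. Moreover, $S_i$ has mean zero and $\|y_i-\delta_i^\top S_i\|_p\le C\|\delta_i\|^2$.

By (2), $\xi_{i,a}$ is a homogeneous polynomial of degree $a$ in $(y_i,r_i)$. Hölder's inequality shows that, for $1\le a\le k$,

$$
\|\xi_{i,a}(\delta_i)-\xi_{i,a}(\delta_i')\|_p\le C\|\delta_i-\delta_i'\|,\qquad\|\xi_{i,a}(\delta_i)-\mathbf 1_{a=1}\delta_i^\top S_i\|_p\le C\|\delta_i\|^2.\tag{6}
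$$

We also have

$$
\mathbb E[w_i^2\mid\mathcal F_i]\le1+C\|\delta_i\|^2,\qquad \mathbb E\big[\sqrt{w_i(\delta_i)w_i(\delta_i')}\mid\mathcal F_i\big]\ge1-\tfrac12B_2^2\|\delta_i-\delta_i'\|^2.
$$

Iterated conditioning, and the bound of total variation by Hellinger distance, give

$$
\mathbb Ew_\delta^2\le C,\qquad|F(\delta)-F(\delta')|\le\|\sqrt{w_\delta}-\sqrt{w_{\delta'}}\|_2\le B_2\|\delta-\delta'\|.\tag{7}
$$

**Step 2: Finitely many features per mechanism.** Let $\Gamma$ be a $\tau^2$-net of the radius-$\lambda$ ball in $\mathbb R^b$, and set

$$
X_i=\big(S_i,(\xi_{i,a}(\gamma))_{1\le a\le k,\,\gamma\in\Gamma}\big)\in\mathbb R^q,\qquad\Theta_j=\mathbb E[\bar\ell H_j]\quad(1\le j\le k).
$$

The dimension $q$ does not depend on $m$. Lemma 2 and duality give $\|\Theta_j\|_F\le C_\tau$. Let $E:\mathbb R^{mb}\to\mathbb R^{mq}$ be the embedding into the score coordinates.

Call block $i$ *heavy* for $\delta$ if $\|\delta_i\|>\tau$. At most $\lambda^2/\tau^2$ blocks are heavy. Define $x_a(\delta)\in\mathbb R^{mq}$ blockwise:

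- On a heavy block, it is the unit vector selecting $\xi_{i,a}(\gamma)$, where $\gamma\in\Gamma$ is nearest to $\delta_i$.
- On every other block, it agrees with $\mathbf 1_{a=1}E\delta$.

Then $\|x_a(\delta)\|\le C_\tau$. By (6), $\langle x_a(\delta),X_i\rangle$ approximates $\xi_{i,a}(\delta_i)$ within $C\tau\|\delta_i\|$ in conditional $L^2$. Both have conditional norm at most $C\|\delta_i\|$. Define

$$
\tilde A(\delta)=\tfrac12+c_0f_0+\sum_{j=1}^k\ \sum_{\substack{a_1,\dots,a_j\ge1\\a_1+\dots+a_j\le k}}c_{a_1+\dots+a_j}\,\big\langle\Theta_j,\ x_{a_1}(\delta)\otimes\dots\otimes x_{a_j}(\delta)\big\rangle.
$$

Replacing one factor at a time and applying (5) gives

$$
\sup_{\delta\in\Delta}|A_k(\delta)-\tilde A(\delta)|\le C\tau.\tag{8}
$$

**Step 3: Estimating the tensors' Gram matrices.** We use Theorem I of Tropp (2016). For independent centered $d_1\times d_2$ matrices $Y_s$ with sum $Y$, it states that

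$$
(\mathbb E\|Y\|^2)^{1/2}\le\sqrt{\Lambda\max(\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|)}+\Lambda\big(\mathbb E\max_s\|Y_s\|^2\big)^{1/2},
$$

where $\Lambda=4(1+2\lceil\log(d_1+d_2)\rceil)$.

Let $n\ge m^{k/2+\kappa}$, and fix $p$ with $(1+\kappa)(1-2/p)\ge1$. Then $n^{1/p}\le\sqrt{n/m}$.

Suppose a random $mq\times d$ matrix $Y$, with $d\le(mq)^k$, satisfies $\|\langle B,Y\rangle\|_p\le L\|B\|_F$ for all fixed $B$. Testing against rank-one matrices gives $\|\mathbb EYY^\top\|\le dL^2$ and $\|\mathbb EY^\top Y\|\le mqL^2$. Testing against single entries shows that $\|Y\|_F$ has $L^p$ norm at most $L\sqrt{mqd}$. The maximum over $n$ copies costs a factor $n^{1/p}$. Hence the average $\bar Y$ of $n$ independent copies satisfies

$$
(\mathbb E\|\bar Y-\mathbb EY\|^2)^{1/2}\le C_\tau L\log m\,\sqrt{(m+d)/n}.\tag{9}
$$

Fix $j\le k$ and one of the $j$ tensor indices. Unfold $H_j$ and $\Theta_j$ along that index into $mq\times(mq)^{j-1}$ matrices $H$ and $\Theta$. Let $\Theta'$ and $\Theta''$ be averages of $\bar\ell H$ over two independent samples of size $n$, and let $\hat M=\Theta'\Theta''^\top$. By Lemma 2, we may apply (9) three times.

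- With $Y=\bar\ell H$ and $L=C_\tau$, we get $(\mathbb E\|\Theta'\|^2)^{1/2}\le C_\tau\big(1+\log m\sqrt{m^{k-1}/n}\big)$.
- Conditionally on $\Theta'$, take $Y=\bar\ell\,\Theta'H^\top$, $d=mq$ and $L=C_\tau\|\Theta'\|$. This bounds $\hat M-\Theta'\Theta^\top$.
- With $Y=\bar\ell H\Theta^\top$, $d=mq$ and $L=C_\tau$, we bound $\Theta'\Theta^\top-\Theta\Theta^\top$.

Together these give

$$
\mathbb E\|\hat M-\Theta\Theta^\top\|\le C_\tau\log^2m\,\Big(\sqrt{m/n}+m^{k/2}/n\Big).
$$

Take $n$ to be a sufficiently large constant times $m^{k/2+\kappa}$. With probability at least $0.95$, we then have $\|\hat M-\Theta\Theta^\top\|\le\zeta^2$ for all of the at most $k^2$ unfoldings. We work on this event.

**Step 4: A subspace of bounded dimension.** Let $U$ be spanned by the left singular vectors, over all the matrices $\hat M$, whose singular values exceed $2\zeta^2$. Let $P$ be the orthogonal projection onto $U$. Weyl's inequality and $\|\Theta\|_F\le C_\tau$ give $\dim U\le C_\tau/\zeta^2$. (The algorithm stops if this bound fails.)

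For a unit vector $x\perp U$, every unfolding satisfies $\|\Theta^\top x\|^2\le3\zeta^2$. Replacing one argument at a time, we see that substituting $Px_a(\delta)$ for $x_a(\delta)$ changes $\tilde A(\delta)$ by at most $C_\tau\zeta$.

Let $\mathcal J$ be the set of blocks on which the columns of $P$ have squared Frobenius norm above $\zeta^2$. Then $|\mathcal J|\le\dim U/\zeta^2$. Any $x$ supported on one block outside $\mathcal J$ satisfies $\|Px\|\le\zeta\|x\|$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{mb}$ onto the span of $E^\top U$ and the coordinates in the blocks of $\mathcal J$. Its rank is bounded independently of $m$, and $\Pi\Delta\subseteq\Delta$.

Let $\bar x_a(\delta)$ agree with $x_a(\delta)$ on $\mathcal J$ and with $\mathbf 1_{a=1}E\delta$ elsewhere. These two vectors differ only on heavy blocks outside $\mathcal J$, so

$$
\|Px_a(\delta)-P\bar x_a(\delta)\|\le\zeta(1+\lambda)\lambda^2/\tau^2\qquad(\delta\in\Delta).
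$$

The vector $\delta-\Pi\delta$ vanishes on $\mathcal J$ and is orthogonal to $E^\top U$. Hence $P\bar x_a(\delta)=P\bar x_a(\Pi\delta)$. It follows that $|\tilde A(\delta)-\tilde A(\Pi\delta)|\le C_\tau\zeta$.

By (8), we can choose $\tau$ and then $\zeta$ so that $|A_k(\delta)-A_k(\Pi\delta)|\le\varepsilon/4$ on $\Delta$. Applying Theorem 1 at both points gives

$$
|F(\delta)-F(\Pi\delta)|\le\mathcal E_k(\lambda)+\varepsilon/4\qquad(\delta\in\Delta).\tag{10}
$$

**Step 5: Search.** By (7), some net of $\Pi\Delta$, of size independent of $m$, approximates every value of $F$ on $\Pi\Delta$ within $\varepsilon/4$. Estimate $F$ at each net point by averaging $\ell w_\delta$ over fresh data. By (7) and Chebyshev's inequality, a constant number of samples makes all estimates accurate to $\varepsilon/4$ with probability at least $0.95$.

Return the point with the largest estimate, together with that estimate. Inequality (10) gives the stated guarantee. Forming the tensors takes $O(nm^k)$ operations, which dominates the cost.

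**Statistical queries.** For bounded mechanisms, every entry of $\bar\ell H_j$ is bounded by $C_\tau$. Querying all entries, suitably rescaled, with tolerance $cm^{-k/2}$ gives $\|\hat\Theta-\Theta\|_F\le C_\tau c$. For small $c$, the matrix $\hat M=\hat\Theta\hat\Theta^\top$ can replace the estimate in Step 3. In Step 5, query $\ell\min(w_\delta,L)/L$ for a large constant $L$. Truncation changes $F(\delta)$ by at most $\mathbb Ew_\delta^2/L$. ∎

**Remark 1.** With unlimited computation, take a net of all of $\Delta$, of size $e^{O(m)}$. At each point, use the median of $O(m)$ independent averages of $\ell w_\delta$, each over a constant number of samples. By (7) and a union bound, this solves (1) to any fixed accuracy from $O(m)$ samples.

### B.4 Proof of Theorem 4

Use the mechanisms of Appendix B.2, which are bounded and satisfy Assumption 2. An observation is the pair $(W,\ell)$. Under $Q_0$, let $\ell$ be a fair bit independent of $W$. Under $Q_v$, let

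$$
Q_v(\ell=1\mid W)=\tfrac12\big(1+g_m(v\circ W)\big),
$$

where $g_m$ comes from Lemma 1 and $\circ$ is the entrywise product. The shift $\lambda v/\sqrt m$ has loss at least $(1+\beta)/2$. The likelihood ratio is

$$
dQ_v/dQ_0=1+z_v,\qquad z_v=(2\ell-1)g_m(v\circ W).
$$

For $u$ with $\|u\|_2\le1$, put

$$
Y_u(v)=\mathbb E[u(W)g_m(v\circ W)]=\sum_I\hat u(I)\hat g_m(I)\prod_{i\in I}v_i.
$$

By symmetry, $\hat g_m(I)^2\le\binom m{|I|}^{-1}\le(|I|/m)^{|I|}$. Let $J=\lceil\log^2m\rceil$, and take $m$ large enough that $D\ge2$ and $DJ\le m$.

Bonami's inequality states that $\|\sum_Ia_I\prod_{i\in I}v_i\|_D^2\le\sum_I(D-1)^{|I|}a_I^2$ (O'Donnell, 2014, Chapter 9). Apply it to levels $K,\dots,J$, and apply Cauchy–Schwarz to the higher levels. This gives

$$
\theta:=\sup_{\|u\|_2\le1}\|Y_u\|_D\le(DJ/m)^{K/2}+\rho^J=o\big(m^{-K/2+\kappa}\big).
$$

**Part (a).** The averaged likelihood ratio of $n$ observations is $\sum_{A\subseteq[n]}L_A$, where $L_A=\mathbb E_v\prod_{s\in A}z_v^{(s)}$. The terms $L_A$ are orthogonal under $Q_0^n$. A centered statistic of degree at most $D$ is orthogonal to $L_\varnothing$ and to every $L_A$ with $|A|>D$.

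Since $\mathbb E_{Q_0}[z_vz_{v'}]=Y_{g_m}(v\circ v')$, we have

$$
\|L_A\|_2^2=\mathbb E_vY_{g_m}(v)^{|A|}\le\theta^{|A|}\qquad(|A|\le D).
$$

By Cauchy–Schwarz, the squared difference of means is at most $\operatorname{var}_{Q_0^n}(\phi)\sum_{t=1}^D(n\theta)^t$. The sum tends to zero because $n\theta\to0$.

**Part (b).** For a query $\phi$, the difference between its expectations under $Q_v$ and $Q_0$ is $Y_u(v)$, where $u(W)=(\phi(W,1)-\phi(W,0))/2$. By Markov's inequality, for large $m$,

$$
\Pr_v\big(|Y_u(v)|>m^{-K/2+\kappa}\big)\le e^{-D}.
$$

Fix the algorithm's randomness, and answer every query with its expectation under $Q_0$. By a union bound, all answers are also valid for $Q_v$, except with probability $e^{-D/2}$. ∎

### B.5 Proof of Proposition 1

**Part (a).** For fixed coefficients $a_I$, we claim that

$$
\mathbb E\Big(\sum_Ia_Iu_I\Big)^2\le\sum_Ia_I^2\prod_{i\in I}\chi_i^2.
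$$

Write the sum as $Y+u_mY'$, where $Y$ and $Y'$ involve only the first $m-1$ mechanisms. Its second moment is at most $\mathbb EY^2+\chi_m^2\mathbb EY'^2$, so the claim follows by induction.

The remainder $\sum_{|I|>k}u_I$ has mean zero. By the claim, its second moment is at most $\sum_{j>k}\chi^{2j}/j!$. Cauchy–Schwarz completes the proof.

**Part (b).** Rescaling $\delta_i$ towards zero shows that $l_i$ and $q_i$ have conditional mean zero. The second-order Taylor polynomial of $F$ is

$$
\mathbb E\Big[\ell\Big(1+\sum_i(l_i+q_i)+\sum_{i<j}l_il_j\Big)\Big].
$$

Its error is therefore the covariance of $\ell$ with

$$
\sum_{|I|\ge3}u_I+\sum_i(u_i-l_i-q_i)+\sum_{i<j}\big((u_i-l_i)u_j+l_i(u_j-l_j)\big).
$$

The first sum has $L^2$ norm at most $C_B\|\delta\|^3$ by the claim in part (a). The other two satisfy the same bound by (5). ∎
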